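# Constrained Thompson Sampling Without the √K Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A wireless transmitter that chooses among $K$ rates under a latency requirement faces a multi-armed bandit with an unknown linear constraint. Saxena et al. (2019) proposed the Con-TS algorithm for this problem. Over $T$ intervals, they stated Bayesian bounds of order $\sqrt{KT\log K}$ on its regret and $\sqrt{KT}+K^2\sqrt T\log T$ on its constraint violation. We prove that, for the same algorithm and its uniform prior, both are
$$O\big(\sqrt T+K\log^3(eT/K)\big),$$
with a constant that depends only on the constraint level $\tau$. This holds even when gains in one interval may not cancel losses in another. The bound extends to correlated priors with bounded conditional densities and a feasibility margin. For that class we prove a lower bound of $\Omega(\sqrt T+K)$ for all algorithms. For every prior on feasible instances, the violation is at most $(2+o(1))\sqrt{\tau(1-\tau)T/\pi}$, whatever the number of rates. We also determine the exact leading constants of Con-TS.

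## 1 Introduction

Fast transmission rates carry more data but lose more packets, and lost packets add latency. A transmitter therefore seeks the mixture of rates with the highest throughput among those whose packet success probability is at least $\tau$. It must learn the success probabilities while it transmits. Con-TS (Saxena et al., 2019) does so by sampling them from the posterior and solving a linear program (LP).

The known Bayesian guarantees for this problem grow at least as fast as $\sqrt{KT}$, as if all $K$ rates had to be estimated accurately. The optimal mixture, however, uses at most two rates. We show that Con-TS pays $\sqrt T$ for those two and a polylogarithmic amount for each of the others.

**Our Contributions:**

(i) We bound the violation and regret of the unmodified Con-TS by $O(\sqrt T+K\log^3(eT/K))$ (Theorems 3 and 4). This is $O(\sqrt{KT})$ for all $T\ge K$, and $O(\sqrt T)$ once $T\gtrsim K^2\log^6K$. No minimum gap is assumed.

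(ii) We show that no algorithm can improve the $\sqrt T$ term. Over the class of priors that we treat, the second term is optimal up to its logarithmic factor (Theorem 5).

(iii) We bound the leading constant of the violation independently of both $K$ and the prior (Theorem 6). We also compute the exact leading constants in the original metrics (Theorem 7).

## 2 Related Work

Ferreira et al. (2018) combined Thompson sampling (TS) with an LP and proved $O(\sqrt{KT\log K})$ Bayesian regret under inventory constraints. Building on their analysis, Saxena et al. (2019) state a violation bound of $12\sqrt{KT}+O(K^2\sqrt T\log T)$ and a regret bound of $r_{\max}(6\sqrt{KT}+12\sqrt{KT\log K})$. O'Donoghue and Lattimore (2021) obtain a Bayesian $\tilde O(\sqrt{KT})$ bound for a different sampler.

The closest earlier result is that of Saxena et al. (2020). For a fixed nondegenerate instance, they state that suboptimal arms cost $O(\log T)$ and the two optimal arms cost $O(\sqrt T)$. Their analysis bounds expected play counts, so it allows cancellation across intervals and across runs. Its constants contain inverse squared gaps, which are not integrable under the uniform prior.

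Optimistic algorithms achieve $\tilde O(\sqrt{KT})$ on every feasible instance (Agrawal and Devanur, 2014). Gangrade et al. (2024) and Ben Yahmed (2026) obtain gap-dependent polylogarithmic regret with $\tilde O(\sqrt T)$ violation, where the violation bound retains dimension and logarithmic factors. The former also prove an $\Omega(\sqrt T)$ barrier, which we adapt in Theorem 5(a). Gangrade and Saligrama (2025) obtain $\tilde O(\sqrt{d^3T})$ in dimension $d$ with perturbed LPs. Those guarantees hold instance by instance, whereas ours are averages over a prior.

Our proofs borrow several ideas.

- Lemma 1 refines the confidence-bound analysis of TS by Russo and Van Roy (2014) and Bubeck and Liu (2013). Parts (a) of Theorems 3 and 4 follow their method closely.
- We use reduced costs as gaps (Li et al., 2021), clip errors at the gap (Simchowitz and Jamieson, 2019), and close with a self-bounding inequality (Zimmert and Seldin, 2021).
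- Integrating gaps over a prior goes back to Lai (1987); see also Atsidakou et al. (2023).
- Lemma 9 is related to the martingale argument of Kalkanli and Özgür (2020).
- The variance doubling behind Theorem 7 is familiar from adaptive clinical trials (Hu and Zhang, 2004).

## 3 Model and Objectives

### 3.1 Wireless Link Model

There are $K\ge2$ known rates $r_k\in(0,1]$, scaled and labeled so that $r_1=1$. The vector of success probabilities $\mu\in[0,1]^K$ is drawn from a prior. In interval $t$, the transmitter chooses a probability vector $p(t)$, draws $k(t)\sim p(t)$, and observes an independent Bernoulli($\mu_{k(t)}$) acknowledgement.

We fix $\tau\in(0,1)$, assume $T\ge K$, and write $\ell=\log(eT/K)$. The letter $C$ denotes absolute constants, and $C_\tau,c_\tau>0$ depend only on $\tau$.

### 3.2 Optimal Rate Selection

The benchmark is the following LP over the simplex $\Delta_K$:
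$$v(\mu)=\max\Big\{\sum_k y_kr_k\mu_k:\ y\in\Delta_K,\ y\cdot\mu\ge\tau\Big\}.\tag{1}$$
It is feasible on $F=\{\mu:\max_k\mu_k\ge\tau\}$. The violation and regret in interval $t$ are
$$V_t=\tau-p(t)\cdot\mu,\qquad R_t=v(\mu)-\sum_kp_k(t)r_k\mu_k.$$
There is no benchmark outside $F$, so we count only feasible instances. With $\mathbf 1_F=\mathbf 1\{\mu\in F\}$, the metrics of Saxena et al. (2019) are
$$\mathcal V(T)=\mathbb E\Big[\mathbf 1_F\Big[\sum_{t\le T}V_t\Big]_+\Big],\qquad \mathcal R(T)=\mathbb E\Big[\mathbf 1_F\Big[\sum_{t\le T}R_t\Big]_+\Big].$$
Our upper bounds hold for the larger, cancellation-free metrics
$$\mathcal V^+(T)=\mathbb E\Big[\mathbf 1_F\sum_{t\le T}[V_t]_+\Big],\qquad \mathcal R^+(T)=\mathbb E\Big[\mathbf 1_F\sum_{t\le T}[R_t]_+\Big].$$

Call a prior **$(B,\gamma)$-regular** if each $\mu_k$ has a conditional density at most $B$ given the other coordinates, and $\max_k\mu_k\ge\tau+\gamma$ almost surely, where $\gamma>0$.

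## 4 Constrained Thompson Sampling

### 4.1 Algorithm

For $\mu\in F$, let $p^*(\mu)$ be the lexicographically largest solution of (1). Let $\mathcal H_t$ be the history before interval $t$. In each interval, Con-TS acts as follows.

1. It draws $\theta(t)$ from the posterior of $\mu$ given $\mathcal H_t$.
2. If $\theta(t)\in F$, it sets $p(t)=p^*(\theta(t))$.
3. Otherwise it takes $p(t)$ uniform. We call this a *fallback* interval.

Under the uniform prior on $[0,1]^K$, the posteriors are Beta distributions and ties have probability zero. This case is exactly the algorithm of Saxena et al. (2019).

### 4.2 Structural Properties

For $\mu\in F$, duality gives $v(\mu)=\min_{\lambda\ge0}\{\max_k(r_k+\lambda)\mu_k-\lambda\tau\}$. Let $\lambda=\lambda(\mu)$ be the smallest minimizer, and put
$$\nu=\max_k(r_k+\lambda)\mu_k,\qquad g_k=\nu-(r_k+\lambda)\mu_k\ge0.$$
Write $p^*=p^*(\mu)$ and let $S$ be its support. Since $p^*$ is a vertex, $|S|\le2$. Outside $F$, set $p^*=0$ and $\lambda=0$.

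For $\mu\in F$ and every $y\in\Delta_K$,
$$v(\mu)-\sum_ky_kr_k\mu_k=y\cdot g+\lambda(y\cdot\mu-\tau).\tag{2}$$
Taking $y=p^*$ shows that $g$ vanishes on $S$ and that $\lambda(p^*\cdot\mu-\tau)=0$.

**Multiplier:** We have $\lambda(\max_k\mu_k-\tau)\le v(\mu)\le1$. Suppose that no coordinate equals $\tau$. Then either $|S|=1$ and $\lambda=0$, or $S=\{i,j\}$ with $\mu_i<\tau<\mu_j$ and
$$\lambda=\frac{r_i\mu_i-r_j\mu_j}{\mu_j-\mu_i}.\tag{3}$$

**Locality:** Setting coordinates outside $S$ to zero can only shrink the set of optimal solutions, and $p^*$ stays in that set. Hence $p^*$ is unchanged. If no coordinate equals $\tau$, then $\lambda$ and $\nu$ are also unchanged, by (3).

## 5 Theoretical Analysis

### 5.1 Preliminaries

Given $\mathcal H_t$, the vectors $\mu$ and $\theta(t)$ are independent and identically distributed. Define
$$J_t=\mathbf 1\{\mu\in F,\ \theta(t)\in F\},\qquad \bar p(t)=J_t\,p(t),$$
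$$e_k(t)=|\theta_k(t)-\mu_k|,\qquad d_t=\sum_k\bar p_k(t)e_k(t).$$
Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\Lambda=\|1+\lambda\|_{3/2}$. The next two lemmas hold for every prior and are proved in Appendix A.1.

**Lemma 1.** *Let $h\in(0,1]$, and let $w\ge0$ and $\epsilon_1,\dots,\epsilon_K\ge h$ be functions of $\mu$. Then*
$$\mathbb E\Big[w\sum_{t\le T}\sum_k\bar p_k(t)[e_k(t)-\epsilon_k]_+\Big]\le C\|w\|_{3/2}(Th+K)+C\,\mathbb E\Big[w\sum_k\frac{\log(e\epsilon_k/h)}{\epsilon_k}\Big].$$

**Lemma 2.** *We have $J_t[V_t]_+\le d_t$ and $\mathbb E[J_tR_t]\le\mathbb E d_t$. Put*
$$Q_t=J_t\big[p(t)\cdot g+\lambda(p(t)\cdot\theta(t)-\tau)\big],$$
*a sum of two nonnegative terms. If $\mathbb E\lambda<\infty$, then*
$$\mathbb EQ_t=\mathbb E\sum_k\bar p_k(t)(r_k+\lambda)(\theta_k(t)-\mu_k),\tag{4}$$
*and both $\mathbb EQ_t$ and $\mathbb E[J_t[R_t]_+]$ are at most $\mathbb E[(1+\lambda)d_t]$.*

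### 5.2 Finite-Time Bounds

**Theorem 3 (violation).** *For all rates and all $T\ge K$, Con-TS satisfies:*

*(a) for every prior supported on $F$, $\ \mathcal V^+(T)\le C\sqrt{KT}$;*

*(b) for every $(B,\gamma)$-regular prior, $\ \mathcal V^+(T)\le C\sqrt T+CB^2K\ell^3/(\tau\gamma)$;*

*(c) for the uniform prior, $\ \mathcal V^+(T)\le C_\tau(\sqrt T+K\ell^3)$.*

**Theorem 4 (regret).** *For all rates and all $T\ge K$, Con-TS satisfies:*

*(a) for every prior supported on $F$, $\ \mathbb E\sum_{t\le T}R_t\le C\sqrt{KT}$ and $\mathcal R^+(T)\le C\Lambda\sqrt{KT}$;*

*(b) for every $(B,\gamma)$-regular prior, $\ \mathcal R^+(T)\le C\sqrt T/\gamma+CB^2K\ell^3/(\tau\gamma)$;*

*(c) for the uniform prior, $\ \mathcal R^+(T)\le C_\tau(\sqrt T+K\ell^3)$.*

*Sketch of the proofs:* By Lemma 2, a weighted sum of sampling errors controls both metrics. The same sum controls the reduced costs of the rates played. We may therefore subtract half the reduced cost from each weighted error and lose only a factor of two. Lemma 1 then charges $\sqrt T$ to each rate in $S$, and an inverse gap to every other rate. The inverse gaps have polylogarithmic prior means. The full proofs are in Appendix A.2.

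Some dependence on the prior is necessary in the bound on $\mathcal R^+$, and even on $\mathcal R$. Take $\tau=\mu_2=\frac12$ and $r=(1,\frac12)$, and let $\mu_1=\frac12\pm\epsilon$ with equal probabilities. As $\epsilon\to0$ with $T$ fixed, the posterior stays balanced, so Con-TS uses rate 2 half of the time. Each such interval loses at least $\frac14$ when $\mu_1>\frac12$. Thus $\liminf_{\epsilon\to0}\mathcal R(T)\ge T/16$. In particular, the regret bound of Saxena et al. (2019), described there as prior-independent, does not hold for all priors.

**Theorem 5 (lower bounds).** *Let $T\ge K\ge2$, $B=4/(\tau(1-\tau))$ and $\gamma=(1-\tau)/2$.*

*(a) There are rates for which every algorithm has $\mathcal R(T)+\mathcal V(T)\ge c_\tau\sqrt T$. This holds under the uniform prior, and also under a $(B,\gamma)$-regular prior.*

*(b) There are rates and a $(B,\gamma)$-regular prior for which every algorithm has $\mathcal R(T)\ge c_\tau K$.*

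*Sketch of the proof:* In (a), an undetectable change in one success probability moves the optimal mixture. In (b), a single good rate is hidden among the $K$. See Appendix A.3.

### 5.3 Asymptotic Bounds

Define $\sigma^2=\sum_kp_k^*\mu_k(1-\mu_k)$ if $p^*\cdot\mu=\tau$, and $\sigma=0$ otherwise. Jensen's inequality gives $\sigma^2\le\tau(1-\tau)$. In this subsection the rates and the prior are fixed while $T\to\infty$.

**Theorem 6.** *For every prior supported on $F$,*
$$\limsup_{T\to\infty}\frac{\mathcal V^+(T)}{\sqrt T}\le\frac{2\,\mathbb E\sigma}{\sqrt\pi}\le2\sqrt{\frac{\tau(1-\tau)}\pi}.$$
*If also $\Lambda<\infty$ and almost surely no $\mu_k$ equals $\tau$, then*
$$\limsup_{T\to\infty}\frac{\mathcal R^+(T)}{\sqrt T}\le\frac{2\,\mathbb E[\lambda\sigma]}{\sqrt\pi}.$$

**Theorem 7.** *Run Con-TS with the uniform prior. Let $\mu$ be drawn from any bounded density $f$ supported on $\{\max_k\mu_k\ge\tau+\gamma\}$, for some $\gamma>0$. Then*
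$$\frac{\mathcal V(T)}{\sqrt T}\to\frac{\mathbb E_f\,\sigma}{\sqrt\pi},\qquad\frac{\mathcal R(T)}{\sqrt T}\to\frac{\mathbb E_f[\lambda\sigma]}{\sqrt\pi}.$$

Both theorems allow success probabilities that decrease with the rate, as they do on physical links.

*Sketch of the proofs:* The played mixture converges to $p^*$, so only the sampling errors on $S$ matter at scale $\sqrt T$. For any prior, their mean size is asymptotically at most its Gaussian value. For Beta posteriors, their sum obeys a central limit theorem with variance $2\sigma^2T$. See Appendix A.4.

## 6 Numerical Illustration

Consider a density concentrated near the Gradual scenario of Saxena et al. (2019), where $K=8$ and $\tau=0.75$. The optimal policy mixes 12 and 18 Mbps with weights $\frac23$ and $\frac13$. This gives $\sigma^2=0.1825$ and $\lambda=14$ Mbps. The table compares coefficients of $\sqrt T$.

| Metric | Saxena et al. (2019) | Theorem 7 |
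|---|---|---|
| Violation | $34+O(K^2\log T)$ | $\approx0.24$ |
| Regret (Mbps) | $\approx3560$ | $\approx3.4$ |

These values come from the formulas and not from simulation. Lower-order terms can dominate at short horizons.

## 7 Conclusions and Future Work

Under the uniform prior and under regular priors, the number of rates enters the bounds for Con-TS only through an additive term. The leading $\sqrt T$ term has the optimal order. A factor $\ell^3$ remains between our upper and lower bounds on the additive term. We also leave open the corresponding gap-free guarantees for Con-TS on individual instances.

## Appendices

Given $\mu$, generate an infinite i.i.d. sequence of acknowledgements for each rate, independently across rates. Let $\hat\mu_{k,n}$ be the mean of the first $n$, with $\hat\mu_{k,0}=0$. Let $N_k(t)$ count the plays of $k$ before interval $t$, and put $\hat\mu_k(t)=\hat\mu_{k,N_k(t)}$.

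We use two maximal forms of Hoeffding's inequality, valid given $\mu$ for $x>0$:
$$\mathbb P\Big(\max_{n\le m}n|\hat\mu_{k,n}-\mu_k|>x\Big)\le2e^{-2x^2/m},\qquad \mathbb P\Big(\inf_{n\ge m}\hat\mu_{k,n}<\mu_k-x\Big)\le e^{-2mx^2}.$$

### A.1 Proofs of the Preliminary Lemmas

**Proof of Lemma 1.** Write $\log_+=\max(\log,0)$. Put $\rho(0)=1$ and
$$\rho(n)=\sqrt{\tfrac4n\log_+\tfrac{2}{nh^2}},\qquad Z_k=\sup_{n\ge0}\big[|\hat\mu_{k,n}-\mu_k|-\rho(n)\big]_+.$$
For $m\le n<2m$ and $z>0$,
$$n(\rho(n)+z)\ge\sqrt{4m\log_+(1/(mh^2))}+mz.$$
Applying the first maximal inequality on each dyadic block gives
$$\mathbb P(Z_k>z\mid\mu)\le\sum_{m=1,2,4,\dots}2(mh^2)^4e^{-mz^2}\le C(h/z)^8.$$
Hence $\mathbb E[Z_k^4\mid\mu]\le Ch^4$. For later use, the choice $h^2=2/m$ yields
$$\Big\|\sup_{n\ge m}|\hat\mu_{k,n}-\mu_k|\Big\|_4\le C/\sqrt m\tag{5}$$
for real $m\ge2$. The same bound is trivial for $0<m<2$.

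The triangle inequality gives
$$[e_k(t)-\epsilon_k]_+\le\big[|\theta_k(t)-\hat\mu_k(t)|-\rho(N_k(t))\big]_++\big[|\hat\mu_k(t)-\mu_k|+\rho(N_k(t))-\epsilon_k\big]_+.$$

*First term.* Multiply it by $p_k^*(\theta(t))\ge\bar p_k(t)$ and sum over $k$. Replacing $\theta(t)$ by $\mu$ does not change the law of this sum. After the replacement the sum is at most $\sum_kp_k^*Z_k$, whose $L^3$ norm is at most $Ch$ by Jensen's inequality. By Hölder's inequality, the first term contributes at most $C\|w\|_{3/2}Th$ in total.

*Second term.* Since $\bar p_k(t)\le\mathbb P(k(t)=k\mid\mu,\mathcal H_t,\theta(t))$, we may replace $\bar p_k(t)$ by $\mathbf 1\{k(t)=k\}$. Each value of $N_k(t)$ then occurs at most once. Given $\mu$, the contribution of rate $k$ is therefore at most $w$ times
$$2+\int_{\epsilon_k/2}^\infty\Big(\sum_{n\ge1}2e^{-2nz^2}+\#\{n\ge1:\rho(n)>z\}\Big)dz.$$
The sum is at most $z^{-2}$. If $\rho(n)>z$, then either $n\le z^{-2}$ or $n\le4z^{-2}\log_+(2z^2/h^2)$. Since $\epsilon_k\ge h$, the integral is at most $C\log(e\epsilon_k/h)/\epsilon_k$. ∎

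**Proof of Lemma 2.** When $J_t=1$ we have $p(t)\cdot\theta(t)\ge\tau$, so $V_t\le\bar p(t)\cdot(\theta(t)-\mu)\le d_t$. Also,
$$J_tR_t=J_t\big(v(\mu)-v(\theta(t))\big)+\sum_k\bar p_k(t)r_k(\theta_k(t)-\mu_k).$$
The first term is antisymmetric in the exchangeable pair $(\mu,\theta(t))$, so it has mean zero. Thus $\mathbb E[J_tR_t]\le\mathbb Ed_t$.

By (2),
$$J_tR_t=Q_t-\lambda\,\bar p(t)\cdot(\theta(t)-\mu).\tag{6}$$
Comparing the expectations of the two displays gives (4), and hence the bound on $\mathbb EQ_t$. Finally, (6) gives $J_t[-R_t]_+\le\lambda d_t$, and $[R_t]_+=R_t+[-R_t]_+$. ∎

### A.2 Proofs of the Violation and Regret Bounds

Let $M=\mathbb E\sum_{t\le T}(\mathbf 1_F-J_t)$ count the fallback intervals on feasible instances. It is zero for priors supported on $F$. Since $V_t,R_t\le1$, Lemma 2 gives
$$\mathcal V^+(T)\le\mathbb E\sum_td_t+M,\qquad\mathcal R^+(T)\le\mathbb E\Big[(1+\lambda)\sum_td_t\Big]+M.\tag{7}$$
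Write $\mu^{(k)}$ for $\mu$ with its $k$th coordinate set to zero.

**Lemma 8.** *Under the uniform prior, $\Lambda\le C_\tau$, $\ \mathbb E\lambda(\mu^{(k)})\le C_\tau$ for every $k$, and $M\le C_\tau(\sqrt T+K\ell)$.*

*Proof.* Put $\tau_1=(1+\tau)/2$. If $\max_k\mu_k\ge\tau_1$, then $\lambda\le2/(1-\tau)$. Otherwise we use (3) and sum over the pairs $(i,j)$. This gives
$$\mathbb E\lambda^{3/2}\le\Big(\frac2{1-\tau}\Big)^{3/2}+K^2\tau_1^{K-2}\int_0^1\!\!\int_0^1\frac{dx\,dy}{(x+y)^{3/2}}\le C_\tau.$$
The same computation with $K-1$ coordinates applies to $\mu^{(k)}$. Its zero coordinate cannot lie in the support, because (3) would then be negative.

Now fix $\mu$ with largest coordinate $\mu_j=\tau+x>\tau$, and fix an integer $m\ge1$. Each fallback interval plays $j$ with probability $1/K$. So the expected number of fallback intervals with $N_j(t)<m$ is at most $Km$.

Except with probability $e^{-mx^2/2}$, we have $\hat\mu_{j,n}\ge\tau+x/2$ for all $n\ge m$. A fallback requires $\theta_j(t)<\tau$. After $s\ge n(\tau+x/2)$ successes in $n\ge m$ plays, this has probability
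$$\mathbb P\big(\mathrm{Bin}(n+1,\tau)\ge s+1\big)\le e^{-mx^2/2}.$$
The expected number of fallback intervals given $\mu$ is therefore at most $Km+2Te^{-mx^2/2}$.

For $x\ge\sqrt{K/T}$, choose $m=\lceil2x^{-2}\log(eTx^2/K)\rceil$. The count is then at most
$$\psi(x)=4Kx^{-2}\log(eTx^2/K).\tag{8}$$
For smaller $x$, put $\psi(x)=T$. Then $\int_0^1\psi\le C\sqrt{KT}$, and $\psi(x)\le C_\tau K\ell$ for $x\ge(1-\tau)/2$. The density of $\max_k\mu_k$ on $[0,\tau_1]$ is at most $K\tau_1^{K-1}$. Hence
$$M\le CK^{3/2}\tau_1^{K-1}\sqrt T+C_\tau K\ell\le C_\tau(\sqrt T+K\ell).\qquad∎$$

**Proof of Theorems 3(a) and 4(a).** Apply Lemma 1 with $\epsilon_k=h=\sqrt{K/T}$. It gives $\mathbb E[w\sum_td_t]\le C\|w\|_{3/2}\sqrt{KT}$. Take $w=1$ and $w=1+\lambda$, and use Lemma 2 and (7). ∎

**Proof of parts (b) and (c).** In case (b), put $\Gamma=2/\gamma$ and $E_k=\{\mu^{(k)}\in F,\ \lambda(\mu^{(k)})\le1/\gamma\}$. In case (c), put $B=1$, $\Gamma=C_\tau$ and $E_k=\{\mu^{(k)}\in F\}$. By Section 4.2 and Lemma 8, the following hold in both cases:

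- $\Lambda\le\Gamma$ and $\mathbb E[\lambda(\mu^{(k)})\mathbf 1_{E_k}]\le\Gamma$;
- $E_k$ does not depend on $\mu_k$, and it contains $\{\mu\in F,\ k\notin S\}$ up to a null set.

Fix $\beta\in\{1,\Gamma\}$ and define
$$h=\max\{T^{-1/2},K/T\},\qquad w=(\beta+\lambda)\mathbf 1_F,\qquad D=\mathbb E\Big[w\sum_td_t\Big]<\infty.$$
Then $\|w\|_{3/2}\le2\Gamma$, $\ Th\le\sqrt T+K$ and $\log(e/h)\le\ell$. Set $\epsilon_k=\max\{h,g_k/(2w)\}\le1$ on $F$, and $\epsilon_k=1$ elsewhere.

*Step 1: self-bounding.* We have $w\epsilon_k\le wh+g_k/2$ on $F$. Lemma 2 therefore gives
$$\mathbb E\Big[w\sum_t\sum_k\bar p_k(t)\epsilon_k\Big]\le2\Gamma Th+\tfrac12\sum_t\mathbb EQ_t\le2\Gamma Th+D/2.$$
Lemma 1 bounds the rest of $D$. Each of the at most two rates in $S$ has $\epsilon_k=h$, so it adds $1/h\le\sqrt T$ to the last sum in that lemma. Rearranging,
$$D\le C\Gamma(\sqrt T+K)+C\ell\sum_kA_k,\qquad A_k=\mathbb E\big[w\mathbf 1\{k\notin S\}/\epsilon_k\big].\tag{9}$$

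*Step 2: integrating the gaps.* Condition on all coordinates except $\mu_k$, and assume $E_k$. Let $\lambda',\nu'$ be the dual variables of $\mu^{(k)}$, and put $w'=\beta+\lambda'$. On $\{k\notin S\}$, locality gives $w=w'$ and $g_k=\nu'-(r_k+\lambda')\mu_k\ge0$ almost surely.

Put $x_0=\min\{1,\nu'/(r_k+\lambda')\}$, so that $\mu_k\le x_0$ on this event. The affine function $x\mapsto\nu'-(r_k+\lambda')x$ equals $\nu'$ at $0$ and is nonnegative at $x_0\le1$. Hence
$$\frac{g_k}{2w}\ge\alpha(x_0-\mu_k),\qquad\text{where }\ \alpha=\frac{\max\{\nu',r_k+\lambda'\}}{2w'}\le1.$$
The conditional expectation of $w\mathbf 1\{k\notin S\}/\epsilon_k$ is thus at most
$$Bw'\int_0^1\frac{dx}{\max\{h,\alpha x\}}\le\frac{B\ell\,w'}{\max\{\alpha,h\}}.$$

If $\lambda'\ge\beta$, then $\nu'\ge\lambda'\tau$ gives $\alpha\ge\tau/4$. Otherwise $w'\le2\beta$. In that case $r_1=1$ gives $\alpha\ge z_k/(4\beta)$, where $z_1=1$ and $z_k=\mu_1$ for $k\ne1$. Moreover $\mathbb E[1/\max\{z_k,h\}]\le B\ell$, because $B\ge1$ bounds the density of $\mu_1$. Consequently,
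$$A_k\le B\ell\;\mathbb E\Big[\frac{4w'\mathbf 1_{E_k}}\tau+\frac{8\beta^2}{\max\{z_k,h\}}\Big]\le\frac{16\,\Gamma\beta B^2\ell^2}{\tau}.$$

*Step 3: conclusion.* Substituting in (9) gives
$$D\le C\Gamma\big(\sqrt T+\beta B^2K\ell^3/\tau\big).$$
By (7), we have $\mathcal V^+(T)\le D/\Gamma+M$ when $\beta=\Gamma$, and $\mathcal R^+(T)\le D+M$ when $\beta=1$. In case (b), $M=0$. In case (c), Lemma 8 bounds $M$. ∎

### A.3 Proof of the Lower Bounds

**(a)** Put $a=\tau(1-\tau)/4$, and take $r_1=1$ and $r_k\le a/4$ for $k\ge2$. Let
$$E=\{\mu:\ \tau/2\le\mu_1\le3\tau/4,\ \ \mu_2\ge(1+\tau)/2\}.$$
Fix $\mu\in E$. Placing weight $(1-\tau)/2$ on rate 1 and the rest on rate 2 is feasible, so $v(\mu)\ge a$. The support $S$ contains some $j\ne1$. Hence $\tau/2\le\nu=(r_j+\lambda)\mu_j\le a/4+\lambda$, and so $\lambda\ge\tau/4$.

Obtain $\mu'\in F$ by lowering $\mu_1$ by $\delta=\tau/(8\sqrt T)$. For a total allocation $P=\sum_tp(t)$, let $R$ be its total regret under $\mu$ and $V'$ its total violation under $\mu'$.

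If $P_1\le aT/4$, then $R\ge aT/2$. Otherwise, put $X=P\cdot\mu-T\tau$. Then $R\ge\lambda X$ by (2), and $V'=\delta P_1-X$. In either case,
$$[R]_++[V']_+\ge\tau a\delta T/16.$$

The relative entropy between the laws of the run under $\mu$ and $\mu'$ is at most $16T\delta^2/\tau\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Therefore
$$\mathbb E_\mu[R]_++\mathbb E_{\mu'}[V']_+\ge\tau a\delta T/32.$$
Integrate over $E$, which has volume $\tau(1-\tau)/8$. The shift $\mu\mapsto\mu'$ preserves volume, so the claim follows for the uniform prior. It also follows for the uniform prior on $\{\mu_2\ge(1+\tau)/2\}$, which is $(B,\gamma)$-regular.

**(b)** Take all rates in $[\frac34,1]$. Draw all coordinates independently and uniformly from $[\tau/4,\tau/2]$. Then choose $j$ uniformly, and replace $\mu_j$ by a uniform draw from $[(1+\tau)/2,(3+\tau)/4]$. This prior is $(B,\gamma)$-regular. Rate $j$ alone is optimal, and every other rate loses at least $\frac14$.

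Condition on the drawn values, and let $\mathbb P_0$ be the law of the run without the replacement. One observation of rate $j$ contributes relative entropy at most $\kappa=\log(4/(1-\tau))$. Pinsker's inequality gives
$$\mathbb P_j(k(t)=j)\le\mathbb P_0(k(t)=j)+\sqrt{\kappa\,\mathbb E_0N_j(t)/2}.$$
Averaging over $j$ bounds the probability of playing the good rate by $1/K+\sqrt{\kappa(t-1)/(2K)}$. This is at most $\frac34$ for $t\le1+K/(8\kappa)$. Hence $\mathcal R(T)\ge K/(128\kappa)$. ∎

### A.4 Proofs of the Asymptotic Bounds

Let $\mathcal H_\infty$ be the completed $\sigma$-field generated by all the histories. The next two lemmas hold for every prior.

**Lemma 9.** *The vector $p^*$ and the variables $\mu_k\mathbf 1\{k\in S\}$ are $\mathcal H_\infty$-measurable. Moreover, $\bar p(t)\to p^*$ in probability, and $N_k(t)/t\to p_k^*$ almost surely on $\{\mu\in F\}$.*

*Proof.* The martingale $q(t)=\mathbb E[p^*\mid\mathcal H_t]$ converges to $q=\mathbb E[p^*\mid\mathcal H_\infty]$. Since $\mathbb E[p_k^*\mathbf 1\{q_k=0\}]=0$, we have $q_k>0$ almost surely on $\{k\in S\}$.

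Given $\mathcal H_t$, rate $k$ is played with probability $q_k(t)+(1-\sum_jq_j(t))/K$. The martingale strong law gives
$$N_k(t)/t\to q_k+\Big(1-\sum_jq_j\Big)\Big/K.$$
In particular, every rate in $S$ is played infinitely often.

Form $\mu^\infty$ from $\mu$ by zeroing the rates played finitely often. It is $\mathcal H_\infty$-measurable by the strong law. Locality gives $p^*(\mu^\infty)=p^*$ on $F$, and both sides vanish outside $F$. This proves the measurability claims. It follows that $q=p^*$, which identifies the limit of $N_k(t)/t$. Finally,
$$\mathbb E|p_k^*(\theta(t))-p_k^*|\le2\,\mathbb E|p_k^*-q_k(t)|\to0.\qquad∎$$

**Lemma 10.** *Let $w=w(\mu)\in L^{3/2}$, and let $a(t)$ be random vectors with $0\le a_k(t)\le w\bar p_k(t)$. Suppose that $a(t)\to a$ in probability, where $a$ is an $\mathcal H_\infty$-measurable function of $\mu$. Put*
$$U_t=a(t)\cdot(\theta(t)-\mu),\qquad s^2=\sum_{k\in S}a_k^2\mu_k(1-\mu_k)/p_k^*.$$
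*Then $\sum_{t\le T}\mathbb EU_t=o(\sqrt T)$. For either sign,*
$$\limsup_{T\to\infty}\ T^{-1/2}\sum_{t\le T}\mathbb E[\pm U_t]_+\le2\,\mathbb Es/\sqrt\pi.$$

*Proof.* Fix $\eta\in(0,1)$ that is not an atom of any $p_k^*$. Define
$$I_k(t)=\mathbf 1\{N_k(t)\ge\eta t\},\qquad\hat a_k(t)=I_k(t)\,\mathbb E[a_k\mid\mathcal H_t],\qquad\hat U_t=\hat a(t)\cdot(\theta(t)-\mu).$$

*Step 1: replacing $U_t$ by $\hat U_t$.* For $u\ge1$, Lemma 1 with $h=1/(u\sqrt T)$ and $\epsilon_k=u/\sqrt T$ gives
$$\mathbb E\Big[w\sum_{t\le T}\sum_k\bar p_k(t)\big[e_k(t)-u/\sqrt T\big]_+\Big]\le CK\|w\|_{3/2}\Big(1+\sqrt T\,\frac{\log(eu)}u\Big).\tag{10}$$
Each rate is played at most $\eta T+1$ times while $I_k(t)=0$. Take $u=\eta^{-1/2}$. The pairs $(k,t)$ with $I_k(t)=0$ then contribute at most
$$CK\|w\|_{3/2}\sqrt{\eta T}\log(e/\eta)+O(1)$$
to $\sum_t\mathbb E|U_t-\hat U_t|$.

For the other pairs, (5) and exchangeability give $\|I_k(t)e_k(t)\|_4\le C/\sqrt{\eta t}$. Dominated convergence and martingale convergence give $\|a_k(t)-\mathbb E[a_k\mid\mathcal H_t]\|_{3/2}\to0$. By Hölder's inequality, these pairs contribute $o(\sqrt T)$. Thus
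$$\lim_{\eta\to0}\ \limsup_{T\to\infty}\ T^{-1/2}\sum_{t\le T}\mathbb E|U_t-\hat U_t|=0.\tag{11}$$
Since $\mathbb E\hat U_t=0$, the first claim follows.

*Step 2: Gaussian comparison.* Put $Y_t=\sqrt t\,\hat a(t)\cdot(\mu-\hat\mu(t))$, and define $Y_t'$ in the same way from $\theta(t)$. These variables are i.i.d. given $\mathcal H_t$, and $\sqrt t\,\hat U_t=Y_t'-Y_t$.

Let $Y,Y',G,G'$ be independent and integrable, with $Y\sim Y'$ and $G\sim G'$. Then
$$\mathbb E|Y-Y'|\le2\,\mathbb E|Y-G|-\mathbb E|G-G'|.$$
Indeed, the difference between the two sides is twice the squared $L^2$ distance between the distribution functions (see Gneiting and Raftery, 2007).

Define $s_\eta\le s\le w$ by keeping only the terms of $s^2$ with $p_k^*>\eta$. Apply the inequality given $\mathcal H_t$, with $G$ centered Gaussian of standard deviation $\mathbb E[s_\eta\mid\mathcal H_t]$. By Lemma 9, this standard deviation tends to $s_\eta$ in $L^1$.

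Given $\mu\in F$, Lemma 9 and Anscombe's central limit theorem show that $Y_t\Rightarrow N(0,s_\eta^2)$. Outside $F$ we have $a=0$, so $Y_t\to0$ in probability. By (5) and Hölder's inequality, $Y_t$ is bounded in $L^{12/11}$, so expectations converge. Since $\mathbb E|N(0,2x^2)|=2x/\sqrt\pi$,
$$\limsup_{t\to\infty}\sqrt t\,\mathbb E|\hat U_t|\le2\,\mathbb Es/\sqrt\pi.$$
To finish, use $\mathbb E[\pm\hat U_t]_+=\frac12\mathbb E|\hat U_t|$, the estimate $\sum_{t\le T}t^{-1/2}\sim2\sqrt T$, and (11). ∎

**Proof of Theorem 6.** Take
$$a(t)=\bar p(t)\,\mathbf 1\{p^*\cdot\mu=\tau\ \text{ or }\ V_t>0\}.$$
By Lemma 9, it converges in probability to $p^*\mathbf 1\{p^*\cdot\mu=\tau\}$, which is $\mathcal H_\infty$-measurable. Here $s=\sigma$ and $[V_t]_+\le[U_t]_+$, so Lemma 10 gives the violation bound.

Under the extra assumptions, $\lambda$ is $\mathcal H_\infty$-measurable by (3). Lemma 10 with $a_k(t)=(r_k+\lambda)\bar p_k(t)$, together with (4), gives
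$$\sum_{t\le T}\mathbb EQ_t=o(\sqrt T).\tag{12}$$
Now take $a(t)=\lambda\bar p(t)$, for which $s=\lambda\sigma$. By (6), $[R_t]_+\le Q_t+[-U_t]_+$, and the regret bound follows. ∎

**Proof of Theorem 7.** Expectations under $f$ are expectations under the uniform prior with the bounded weight $f(\mu)$. Any error that is negligible under the uniform prior, in probability or in $L^1$, therefore stays negligible under $f$. By (8), fallback intervals contribute $O(\log T)$ under $f$. The derivation of (12) applies to the uniform prior, by Lemma 8.

Almost surely, $\lambda>0$ exactly when $p^*\cdot\mu=\tau$. Lemma 10 with $a(t)=\bar p(t)\mathbf 1\{\lambda=0,V_t>0\}\to0$ shows that instances with $\lambda=0$ contribute $o(\sqrt T)$ to the violation.

Now take $a(t)=\bar p(t)\mathbf 1\{\lambda>0\}$, and put $\Sigma_T=\sum_{t\le T}U_t$. By (6) and the definition of $Q_t$,
$$\sum_tJ_tR_t=\sum_tQ_t-\lambda\Sigma_T,\qquad 0\le\Sigma_T-\sum_tJ_tV_t\le\frac1\lambda\sum_tQ_t\quad\text{on }\{\lambda>0\}.$$
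The variables $(1+\lambda)\sum_td_t/\sqrt T$ are uniformly integrable by (10). In view of (12), it suffices to show that $\Sigma_T/\sqrt T\Rightarrow\sqrt2\,\sigma Z$ jointly with $\mu$, where $Z$ is an independent standard normal. The stated limits then follow from $\mathbb E[\sqrt2Z]_+=1/\sqrt\pi$.

By (11), we may replace $U_t$ by $\hat U_t$ and let $\eta\to0$ at the end. Let $m(t)$ be the mean of the Beta posterior. The terms $\hat a(t)\cdot(\theta(t)-m(t))$ are martingale differences with variance $O(1/(\eta t))$, so their sum is $o(\sqrt T)$ in probability. Also $|m_k(t)-\hat\mu_k(t)|\le1/N_k(t)$. It remains to treat
$$T^{-1/2}\sum_{t\le T}\hat a(t)\cdot(\hat\mu(t)-\mu).$$

By (5), the terms with $t\le\delta T$ contribute $O(\sqrt{\delta/\eta})$ in $L^1$. Condition on $\mu\in F$. By Lemma 9, almost surely
$$t\,\hat a_k(t)/N_k(t)\to\mathbf 1\{\lambda>0,\ p_k^*>\eta\},$$
where $0/0$ is read as $0$. Apply Donsker's theorem to the acknowledgement sequences for $t>\delta T$, and then let $\delta\to0$. The limit is
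$$\mathbf 1\{\lambda>0\}\sum_{k:\,p_k^*>\eta}\sqrt{\mu_k(1-\mu_k)}\int_0^1\frac{W_k(p_k^*x)}x\,dx,$$
where the $W_k$ are independent Brownian motions. Each integral is centered Gaussian with variance
$$p_k^*\int_0^1\!\!\int_0^1\frac{dx\,dy}{\max\{x,y\}}=2p_k^*.$$
Letting $\eta\to0$ gives total variance $2\sigma^2$. ∎
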